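\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The critical dimension for testing the equality\\ of nonlinear parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests that $k$ populations share $d$ parameters, each a function of a few expectations of symmetric kernels. For means, $n$ observations detect squared distances of order $\sqrt d/n$ in every dimension. We determine up to which power of $n$ this remains possible for a given nonlinear parameter. If the null hypothesis confines each block of expectations to an arbitrary closed set, the critical power is $2s-2$, where $s$ is the supremum of the H\"older exponents for which that set is a submanifold. In particular, the existence of a test with this rate forces the set to be a smooth manifold. For parameter functions of class $C^s$, the worst-case separation rate is $\sqrt d/n+d/(n\log d)^s$. We construct an ANOVA-type test with asymptotically exact level and explicit power whenever $d=o(n^{2s-2}\log^{2s}n)$, and we prove that this range is optimal among all tests.
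\end{abstract}

\section{Introduction}

Many comparisons between populations concern a long list of nonlinear summaries, such as one coefficient of variation or one Gini index per variable. Given $k$ independent samples of total size $n$, we consider the hypothesis $H_0:\theta_1=\cdots=\theta_k$, where $\theta_i\in\R^d$ and each component of $\theta_i$ is a known function of a fixed number of expectations of symmetric kernels. \citet{Romero2026} developed tests for this class of parameters from $U$-statistics and the jackknife. For twice differentiable functions they gave a normal approximation to the ANOVA-type statistic (ATS) when $d\to\infty$ and $d/n\to0$.

For means, such a restriction is unnecessary. Under a bound on the covariance matrices, quadratic statistics \citep{Bai1996,Chen2010} detect squared distances of order $\sqrt d/n$, and this rate is optimal \citep{Baraud2002,Ingster2003}. There is also a high-dimensional theory for parameters that are themselves expectations of kernels \citep{He2021,Zhang2023,Chakraborty2026}. In fixed dimension, the Delta Method makes a differentiable function of expectations as easy to compare as a mean. We ask at what dimension this stops being true, for a given parameter and the best possible test.

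Two lines of work are close to this question. The first concerns composite hypotheses about a normal mean. \citet{Blanchard2018} showed that for convex null sets the squared separation rate ranges from $1/n$ to nearly $d/n$, the orthant being an extreme case. They studied a rounding condition on the boundary, found that it does not determine the rate, and asked for a geometric notion that does. The second concerns the estimation of functionals. Unbiased estimation of an approximating polynomial, with lower bounds from priors with matching moments, was developed by \citet{Lepski1999} and \citet{Cai2011}. It yields logarithmic gains \citep{Jiao2015,Wu2016} and applies to general additive functionals \citep{Collier2019}. Taylor expansions estimated by $U$-statistics are used for smooth functionals by \citet{Zhou2021}, \citet{Koltchinskii2023} and \citet{Chang2026}. To our knowledge, neither line identifies the nonlinear hypotheses that can be tested at the rate $\sqrt d/n$.

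Our main result does so in polynomial dimension. Suppose that the hypothesis requires each of $d$ blocks of expectations to lie in a closed set $\Z$. Let $s(\Z)$ be the supremum of the $s$ for which $\Z$ is a submanifold of class $C^s$. Then the rate $\sqrt d/n$ is attainable in dimension $d=n^\gamma$ if
\[
\gamma<2s(\Z)-2,
\]
and it is unattainable if $\gamma>2s(\Z)-2$. The second statement holds for every individual $\Z$, with no regularity assumed. It is an inverse theorem in the sense of approximation theory: we recover the smoothness of $\Z$ from the existence of good tests.

We also find the exact boundary for the class of $C^s$ parameter functions, which is $d\asymp n^{2s-2}\log^{2s}n$, and a test with asymptotically exact level up to that boundary. Two bounded derivatives therefore allow $d=o(n^2\log^4n)$, and each further derivative adds two to the power of $n$. The proofs of these results adapt the polynomial methods cited above.

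Section~\ref{sec:framework} describes the model. Section~\ref{sec:critical} states the results on the critical dimension, and Section~\ref{sec:test} presents the test. Section~\ref{sec:conclusions} discusses what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{Statistical framework}\label{sec:framework}

\subsection{Statistical formulation}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The integers $k\ge2$, $m\ge1$, $p\ge1$ and the constants $\kappa>0$, $\Lambda\ge2$ are fixed throughout.

For $i\in\{1,\ldots,k\}$, let $X_{i1},\ldots,X_{in_i}$ be a random sample with values in a space $E$. The samples are independent, $n=n_1+\cdots+n_k$ and $n_i\ge\kappa n$. For $a\in\{1,\ldots,d\}$, let $h_a:E^m\to\R^p$ be a symmetric kernel and $f_a$ a real function, and put
\[
\eta_{ia}=\E\{h_a(X_{i1},\ldots,X_{im})\},\qquad \theta_{ia}=f_a(\eta_{ia}),\qquad u_a=(\eta_{1a},\ldots,\eta_{ka})\in\R^q,\quad q=kp.
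\]
Stacking over $a$ gives $h$, $\eta_i$, $\theta_i$ and $u$, and stacking the $\theta_i$ gives $\theta$. For a known compact set $K\subset\R^q$, the model consists of all distributions such that
\begin{equation}\label{eq:model}
u_a\in K\ \text{ for all }a,\qquad \|\V\{h(X_{i1},\ldots,X_{im})\}\|\le\Lambda\ \text{ for all }i.
\end{equation}
The components may be dependent. Our lower bounds use only the \emph{normal model}, in which $X_{ij}\sim\mathcal N_{pd}(\eta_i,I)$ and $h$ is the average of its arguments.

\subsection{Hypotheses and separation}

Let $c_{ii'}=\mathbb I(i=i')-1/k$ and $C=(c_{ii'})\otimes I_d$. The departure from equality of the parameters is measured by $\Delta_f=|C\theta|^2$. More generally, let $\Z$ be a nonempty, relatively closed subset of an open set $O\subset\R^q$. The departure from the hypothesis that $u_a\in\Z$ for all $a$ is measured by
\[
\Delta_\Z=\sum_{a=1}^d\dist(u_a,\Z)^2 .
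\]
If $f_a=\varphi$ for all $a$, where $\varphi$ is continuous on an open set $U\subset\R^p$, equality of the parameters corresponds to $O=U^k$ and
\[
\Z_\varphi=\{(v_1,\ldots,v_k)\in U^k:\varphi(v_1)=\cdots=\varphi(v_k)\}.
\]

\begin{definition}
For a discrepancy $\Delta$, the squared separation $\rho^2_{n,d}(\Delta,K)$ is the infimum of the numbers $t>0$ such that, for every $E$ and $h$, some test satisfies
\[
\sup_{\Delta=0}\Pr(\text{reject})+\sup_{\Delta\ge t}\Pr(\text{accept})\le1/4 .
\]
The suprema are over the distributions satisfying \eqref{eq:model}, and an empty supremum is zero.
\end{definition}

\subsection{Smoothness}

For $s>1$, let $j$ be the largest integer less than $s$. The norm $\|G\|_{C^s}$ is the sum of the supremum norms of the derivatives of $G$ of orders $0,\ldots,j$ and the $(s-j)$-H\"older constant of $\nabla^jG$. Thus $s=2$ corresponds to a Lipschitz gradient.

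\begin{definition}
The set $\Z$ is $C^s$ near $z\in\Z$ if, in suitable orthonormal coordinates $(x,y)\in\R^j\times\R^{q-j}$ with $0\le j\le q$, it coincides near $z$ with a graph $\{y=W(x)\}$, where $\|W\|_{C^s}<\infty$. The \emph{regularity} $s(\Z)\in[1,\infty]$ is the supremum of the $s>1$ such that $\Z$ is $C^s$ near each of its points. If there is no such $s$, we put $s(\Z)=1$.
\end{definition}

A set with a corner, a crossing or an edge has regularity one.

\section{The critical dimension}\label{sec:critical}

\subsection{An arbitrary hypothesis}

The first theorem shows that the regularity determines the power of $n$ up to which the rate for means survives.

\begin{theorem}\label{thm:critical}
Let $\Z$ be any nonempty, relatively closed subset of $O$, and let $\gamma>0$.
\begin{enumerate}
\item[(i)] If $\gamma<2s(\Z)-2$, then for every compact $K\subset O$ there is $M$ such that
\[
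\rho^2_{n,d}(\Delta_\Z,K)\le M\sqrt d/n\quad\text{for all large $n$ and all }d\le n^\gamma .
\]
\item[(ii)] If $\gamma>2s(\Z)-2$, there are a compact $K\subset O$ and $\epsilon>0$ such that, with $d=\lfloor n^\gamma\rfloor$,
\[
\rho^2_{n,d}(\Delta_\Z,K)\ge n^{\epsilon}\sqrt d/n\quad\text{for infinitely many }n .
\]
\end{enumerate}
\end{theorem}

Under the usual condition for the Delta Method, the result applies to the distance between the parameters.

\begin{corollary}\label{cor:param}
Let $f_a=\varphi$ for all $a$, where $\varphi$ is continuously differentiable on $U$ with nonvanishing gradient. Then Theorem~\ref{thm:critical} holds for $\Z=\Z_\varphi$ with $\Delta_f$ in place of $\Delta_\Z$. In particular, the rate $\sqrt d/n$ is attainable on all compact sets and in all polynomial dimensions if and only if $\Z_\varphi$ is a $C^\infty$ manifold.
\end{corollary}

The critical power depends on $\varphi$ only through its level sets. It can therefore be much larger than the smoothness of $\varphi$ suggests.

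\begin{example}
The correlation coefficient, the coefficient of variation and the Gini index are $C^\infty$ functions of expectations, with nonvanishing gradient, wherever the variances and denominators involved are positive. They have no polynomial limit on the dimension. The index $\varphi(x,y)=y-\max(x,0)^2$, which penalizes one mean when another exceeds a threshold, has critical power $2$.

For the norm $\varphi(x,y)=(|x|^b+|y|^b)^{1/b}$ of a nonzero bivariate mean, with $b>1$, the critical power is infinite if $b$ is an even integer and equals $2b-2$ otherwise. Indeed, in the latter case $\varphi$ is locally $C^b$, while its level curve $y=(1-|x|^b)^{1/b}$ is not $C^s$ for any $s>b$.
\end{example}

\begin{remark}
Part (ii) is proved without constructing least favorable priors. By convex duality, a good test provides a smooth function that is almost zero on $\Z$ and grows quadratically away from it, on each ball of radius $n^{-1/2}$. This use of duality follows \citet{LeCam1973}; see also \citet{Polyanskiy2019}. For a single $C^2$ function, exact quadratic growth forces the set of minimizers to be a manifold \citep{Rebjock2023}. We prove an approximate form of this fact at each scale and join the scales by a Reifenberg-type argument, as in \citet{David2001}. The exponent $1+\gamma/2$ then arises because, on a ball of radius about $n^{-1/2}$, the set $\Z$ must lie within about $n^{-1/2}d^{-1/4}$ of a smooth surface.
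\end{remark}

\subsection{Parameter functions of class $C^s$}

Over a smoothness class, the rate can be found up to constants on both sides of the critical dimension.

\begin{theorem}\label{thm:rate}
Let $s>1$ and
\[
r_{n,d}=\frac{\sqrt d}{n}+\frac{d}{\{n\log(ed)\}^{s}} .
\]
\begin{enumerate}
\item[(i)] For every $L$ and $K$ there is $M$ such that $\rho^2_{n,d}(\Delta_f,K)\le Mr_{n,d}$ whenever $n$ is large, $\log d\le n$ and $\max_a\|f_a\|_{C^s}\le L$.
\item[(ii)] Let $p\ge2$ and $K=[-1,1]^q$. There are $c>0$ and a single function $\varphi_s$, with $\|\varphi_s\|_{C^s}<\infty$ and nonvanishing gradient on $[-1,1]^p$, such that for $f_a=\varphi_s$ we have $\rho^2_{n,d}(\Delta_f,K)\ge c\,r_{n,d}$ whenever $n$ is large and $\log d\le\sqrt n$.
\end{enumerate}
\end{theorem}

The two terms of $r_{n,d}$ balance at $d\asymp n^{2s-2}\log^{2s}n$.

\section{A polynomial ANOVA-type statistic}\label{sec:test}

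\subsection{Construction}\label{sub:construction}

Consider a discrepancy $\Delta=\sum_a|G_a(u_a)|^2$, where the maps $G_a$ have a fixed number of components and $\|G_a\|_{C^s}\le L$. The choice $G_a(v_1,\ldots,v_k)=\{\sum_{i'}c_{ii'}f_a(v_{i'})\}_{i\le k}$ gives $\Delta_f$. Let $P_a$ be the polynomial approximation of $G_a$ of degree at most $J$ given by Lemma~\ref{lem:approx} below, and put
\[
\Delta_J(u)=\sum_{a=1}^d|P_a(u_a)|^2 .
\]
Since we approximate before squaring, the error under the null hypothesis is of order $dJ^{-2s}$.

Let $N=\lfloor\min_in_i/m\rfloor$ and assume that $2J\le N$. Take $N$ disjoint groups of $m$ observations from each sample. Let $Y_b\in\R^{qd}$ collect the values of $h$ on the $b$th groups of the $k$ samples, ordered so that $\E(Y_b)=u$. With $(N)_j=N(N-1)\cdots(N-j+1)$, define
\begin{equation}\label{eq:estimator}
\widehat\Delta_J=\sum_{j=0}^{2J}\frac1{j!\,(N)_j}\sum_{b_1,\ldots,b_j\ \mathrm{distinct}}\nabla^j\Delta_J(0)[Y_{b_1},\ldots,Y_{b_j}] .
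\end{equation}
This is an unbiased estimator of $\Delta_J(u)$, and it attains the upper bounds of Section~\ref{sec:critical}. To avoid losing power through the grouping, we define the \emph{polynomial ATS} $\widetilde Q_n$ as the average of $n\widehat\Delta_J$ over all permutations of the observations within samples. It is a $k$-sample $U$-statistic and needs no centering.

\subsection{Variance estimation}

From now on in this section, $\Delta=\Delta_f$. Let $D_i$ be the $d\times pd$ Jacobian of $\theta_i$ with respect to $\eta_i$, and let $V_i$ be the covariance matrix of $m\,\E\{h(X_{i1},\ldots,X_{im})\mid X_{i1}\}$. As in \citet{Romero2026}, put
\[
\Sigma_i=D_iV_iD_i^\top,\qquad\Sigma_n=\diag\{(n/n_i)\Sigma_i\},\qquad\sigma_n^2=2\tr\{(C\Sigma_n)^2\}.
\]
Let $\widehat D_i$ be the Jacobian at the $U$-statistic estimate of $\eta_i$ from the first half of sample $i$. From the second half take $N'=\lfloor\min_in_i/(8m)\rfloor$ disjoint groups of $4m-1$ observations. In group $b$ choose $m$-subsets $I_1,\ldots,I_4$ that are disjoint, except that $I_1$ and $I_2$ share one observation. Then
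\[
\widehat V_{ib}=m^2\{h(I_1)-h(I_3)\}\{h(I_2)-h(I_4)\}^\top
\]
has mean $V_i$. With $\widehat\Sigma_{(b)}=\diag\{(n/n_i)\widehat D_i\widehat V_{ib}\widehat D_i^\top\}$, define
\[
\widehat\sigma_n^2=\Bigl|\frac{2}{N'(N'-1)}\sum_{b\ne b'}\tr\bigl(C\widehat\Sigma_{(b)}C\widehat\Sigma_{(b')}\bigr)\Bigr| .
\]

\subsection{Level and power}

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. We add the conditions
\begin{equation}\label{eq:moments}
\max_i\sup_{|e|=1}\E\bigl[e^\top\{h(X_{i1},\ldots,X_{im})-\eta_i\}\bigr]^4\le\Lambda^2,\qquad\liminf_{n\to\infty}\sigma_n^2/d>0 .
\end{equation}

\begin{theorem}\label{thm:power}
Let $s>1$ and $d=d(n)\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $\max_a\|f_a\|_{C^s}\le L$ and $d=o(n^{2s-2}\log^{2s}n)$. Let $J=\lceil(c_0n\log n)^{1/2}\rceil$, where $c_0>0$ is a sufficiently small constant. The test that rejects when $\widetilde Q_n>z_{1-\alpha}\widehat\sigma_n$ satisfies
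\begin{equation}\label{eq:power}
\Pr(\text{reject})-\Phi\bigl(n|C\theta|^2/\sigma_n-z_{1-\alpha}\bigr)\to0
\end{equation}
along every sequence of distributions satisfying \eqref{eq:model} and \eqref{eq:moments}. In particular, its level tends to $\alpha$.
\item[(ii)] Let $K$ and $f_a=\varphi_s$ be as in Theorem~\ref{thm:rate}(ii). If $\liminf d/(n^{2s-2}\log^{2s}n)>0$ and $\log d\le\sqrt n$, then no sequence of tests satisfies \eqref{eq:power} along all such sequences of distributions, even in the normal model.
\end{enumerate}
\end{theorem}

The power in \eqref{eq:power} is that of the $k$-sample form of the test of \citet{Chen2010}, applied to observations with means $\theta_i$ and covariance matrices $\Sigma_i$.

\begin{remark}
Our assumptions differ from those of \citet{Romero2026}. We need less differentiability and allow a much larger dimension. On the other hand, we need a known compact set, and we bound the moments of the stacked kernel in every direction. They bound coordinatewise moments and the eigenvalues of the limiting covariance of the contrasts. Condition \eqref{eq:model} allows a kernel to be shared by a bounded number of components, as in a band of a correlation matrix. It does not cover a full correlation matrix of growing order.
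\end{remark}

\begin{remark}
The constant $c_0$ depends on the constants of the model. The same proof shows that $J=\lceil\sqrt n\rceil$, which needs no tuning, gives \eqref{eq:power} for $d=o(n^{2s-2})$. Also, the average over all permutations may be replaced by an average over $B_n\to\infty$ random ones. The added error has variance at most $\V(n\widehat\Delta_J)/B_n$, which is negligible by Lemma~\ref{lem:variance}.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

The dimension up to which a nonlinear parameter can be compared as accurately as a mean is a geometric property of the null hypothesis. Its power of $n$ is $2s(\Z)-2$ for every closed null set. For parameter functions of class $C^s$ the boundary is $n^{2s-2}\log^{2s}n$, and the polynomial ATS has asymptotically exact level below it.

Theorem~\ref{thm:critical} does not give the exact rate for an individual set at or above its critical power. It also leaves open the case in which some expectations enter an unbounded number of components. Finally, our results are asymptotic, and we have not studied the choice of $J$ or the finite-sample behavior of the test numerically.

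\section{Proofs}\label{sec:proofs}

The letters $M$ and $c$ denote positive constants that do not depend on $n$ or $d$ and may change between occurrences. We write $B(z,t)$ for a closed ball and $B_t=B(0,t)$.

\subsection{Upper bounds}

We begin with a consequence of classical approximation theory. Put $s_0=\min(s,3/2)$.

\begin{lemma}\label{lem:approx}
Let $\|G\|_{C^s}\le L$. For every $J\ge1$ there is a polynomial map $P$ of degree at most $J$ such that, on $K$,
\[
|P-G|\le MJ^{-s},\qquad|\nabla P-\nabla G|\le MJ^{1-s},\qquad|\nabla^lP|\le M^lJ^{l-s_0}\quad(l\ge2).
\]
The constant $M$ depends only on $s$, $L$, $K$ and the dimensions of $G$.
\end{lemma}

\begin{proof}
We may assume that $G$ is scalar and $K\subset[-1/2,1/2]^q$. By Jackson's theorem \citep[see][]{Bagby2002}, for each $j\ge1$ there is a polynomial $R_j$ of degree at most $j$ with $|G-R_j|\le Mj^{-s}$ on $[-1,1]^q$. Take $P=R_J$.

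Let $R$ have degree at most $j$ and satisfy $|R|\le1$ on $[-1,1]^q$. In one variable, Bernstein's growth inequality states that $|R(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^j$ for complex $z$ \citep[Chapter~4]{DeVore1993}. Applying it to each variable gives $|R(z)|\le\exp(Mj\max_i|\operatorname{Im}z_i|)$ when $\max_i|z_i|\le3/4$. For $1\le l\le j$, Cauchy's inequality on polydiscs of radius $l/(4j)$ yields
\begin{equation}\label{eq:bernstein}
|\nabla^lR|\le(Mj)^l\quad\text{on }[-1/2,1/2]^q,
\end{equation}
and this is trivial for $l>j$.

The second claim follows by applying \eqref{eq:bernstein} to the terms of $G-P=\sum_{t\ge0}(R_{2^{t+1}J}-R_{2^tJ})$. For the third, put $j_t=\lceil J/2^t\rceil$ and write $P-R_1$ as the sum of $R_{j_t}-R_{j_{t+1}}$ over the $t$ with $j_t\ge2$. Since $l-s_0\ge1/2$,
\[
|\nabla^lP|\le M^l\sum_tj_t^{\,l-s}\le M^lJ^{l-s_0}\sum_t(j_t/J)^{1/2},
\]
and the last sum is bounded.
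\end{proof}

Let $\widetilde Y_b=Y_b-u$, with blocks $\widetilde Y_{ba}\in\R^q$. The next lemma bounds the variance of \eqref{eq:estimator} and identifies its leading term,
\[
T_J=\frac1{N(N-1)}\sum_{b\ne b'}\sum_{a=1}^d\bigl\langle\nabla P_a(u_a)\widetilde Y_{ba},\nabla P_a(u_a)\widetilde Y_{b'a}\bigr\rangle .
\]

\begin{lemma}\label{lem:variance}
Suppose that \eqref{eq:model} holds and $2J\le N$. Put $v'=J^{-2s_0}\exp(MJ^2/n)$ and $v=M/n+v'$, with $M$ large enough, and write $\Delta_J=\Delta_J(u)$. Then $\E(\widehat\Delta_J)=\Delta_J$,
\[
\V(\widehat\Delta_J)\le2v\Delta_J+dv^2,\qquad\E(\widehat\Delta_J-\Delta_J-T_J)^2\le2v\Delta_J+2dvv' .
\]
\end{lemma}

\begin{proof}
Replace $\nabla^j\Delta_J(0)$ in \eqref{eq:estimator} by $\nabla^j\Delta_J(x)$ and each $Y_b$ by $Y_b-x$. The derivative of the resulting sum with respect to $x$ telescopes to zero, so we may take $x=u$. The term with $j=0$ is then $\Delta_J$. The other terms are completely degenerate $U$-statistics of different orders, so they are centered and orthogonal. The variance of the $j$th term is
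\[
\frac{\bigl\langle\nabla^j\Delta_J,\V(Y_1)^{\otimes j}\nabla^j\Delta_J\bigr\rangle}{j!\,(N)_j}\le\Bigl(\frac{e\Lambda}{N}\Bigr)^j\frac1{j!}\sum_{a}\bigl|\nabla^j|P_a|^2\bigr|^2,
\]
with derivatives evaluated at $u_a$. Here we used $\|\V(Y_1)\|\le\Lambda$, the inequality $(N)_j\ge(N/e)^j$, and the fact that different $P_a$ involve different coordinates. By Leibniz's rule and the Cauchy--Schwarz inequality,
\[
\bigl|\nabla^j|P_a|^2\bigr|^2\le2^j\sum_{l=0}^j\binom jl|\nabla^lP_a|^2|\nabla^{j-l}P_a|^2 .
\]
Put $w_{al}=(2e\Lambda/N)^l|\nabla^lP_a|^2/l!$. It follows that
\[
\V(\widehat\Delta_J)\le\sum_a\sum_{(l,l')\ne(0,0)}w_{al}w_{al'} .
\]
Subtracting $T_J$ removes exactly the Leibniz term with $(l,l')=(1,1)$. Finally, $\sum_aw_{a0}=\Delta_J$, and Lemma~\ref{lem:approx} gives $w_{a1}\le M/n$ and $\sum_{l\ge2}w_{al}\le v'$. Both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
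We prove the bound for any discrepancy $\Delta=\sum_a|G_a(u_a)|^2$ as in Section~\ref{sub:construction}. Let $\epsilon=(s_0-1)/(4s)<1/4$ and $J=\lceil\{cn\log(ed)\}^{1/2}\rceil$. If $c$ is small and $n$ is large, then $2J\le N$ and $v'\le MJ^{-2s_0}d^{\epsilon}$.

If $d^\epsilon\le J^{2s_0-2}$, then $v'\le M/n$. Otherwise $d>J^{8s}$, and $\sqrt d\,v'\le Md^{3/4}\le MdJ^{-2s}$. In both cases $\sqrt d\,v\le Mr_{n,d}$, and hence
\[
\V(\widehat\Delta_J)\le M(r_{n,d}\Delta_J+r_{n,d}^2).
\]
By Lemma~\ref{lem:approx} and the triangle inequality,
\begin{equation}\label{eq:bias}
\bigl|\Delta_J^{1/2}-\Delta^{1/2}\bigr|\le M\sqrt d\,J^{-s}.
\end{equation}
Thus $\Delta_J\le Mr_{n,d}$ when $\Delta=0$, and $\Delta_J\ge2tr_{n,d}$ when $\Delta\ge4tr_{n,d}$ and $t$ is a large constant. By Chebyshev's inequality, both error probabilities of the test that rejects when $\widehat\Delta_J>tr_{n,d}$ are at most $M/t$.
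\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(i)]
Let $s=1+\gamma/2<s(\Z)$. Each point of $K$ has a neighborhood on which the norm of some $C^s$ map is bounded above and below by positive multiples of $\dist(\cdot,\Z)$. Near a point of $\Z$ we take $y-W(x)$, or the zero map if the local dimension is $q$. Near any other point we take the constant $1$.

Choose a finite subcover of $K$, multiply these maps by a subordinate smooth partition of unity, and stack the products. This gives a map $G$ with $\|G\|_{C^s}<\infty$ and $c\dist(\cdot,\Z)\le|G|\le M\dist(\cdot,\Z)$ on $K$. The preceding proof, with $G_a=G$, gives $\rho^2_{n,d}(\Delta_\Z,K)\le Mr_{n,d}$. For $d\le n^{2s-2}$ we have $r_{n,d}\le2\sqrt d/n$.
\end{proof}

\subsection{The inverse theorem}

For lower bounds we may enlarge each normal sample to size $n$. By sufficiency, the data then reduce to independent vectors with distributions $\mathcal N_q(u_a,I/n)$.

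Let $\gamma>2s(\Z)-2$ and $d=\lfloor n^\gamma\rfloor$. Choose $s$ with $s(\Z)<s<1+\gamma/2$, and a point $z_*\in\Z$ near which $\Z$ is not $C^s$. Let $K=B(z_*,2r_0)\subset O$. Choose $\beta\in(0,1/20)$ small and an integer $l$ large, so that
\begin{equation}\label{eq:sprime}
s':=\frac{2+\gamma(1-8\beta)}{2+\gamma(16\beta+1/l)}>s .
\end{equation}
To prove Theorem~\ref{thm:critical}(ii) with $\epsilon=\beta\gamma$, it suffices to derive a contradiction from the assumption that
\begin{equation}\label{eq:contra}
\rho^2_{n,d}(\Delta_\Z,K)<d^{1/2+2\beta}/n\quad\text{for all large }n .
\end{equation}
We first convert this assumption into an analytic statement. Put $\varepsilon=\sqrt2\,d^{\beta-1/4}$.

\begin{lemma}\label{lem:dual}
Suppose that \eqref{eq:contra} holds, and let $\lambda=cd^{-2\beta}$ with $c$ small enough. For $z_0\in\Z\cap B(z_*,r_0)$, put $S=\sqrt n(\Z-z_0)$ and $\varrho=\dist(\cdot,S)$. For all large $n$ there is a $C^\infty$ function $F$ with $|\nabla^jF|\le M_j$ on $B_{1/4}$ for every $j\ge1$, such that
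\begin{equation}\label{eq:certificate}
F\ge\lambda\varrho^2\ \text{ on }B_{1/4},\qquad F\le M\varepsilon^2\ \text{ and }\ |\nabla F|\le M\varepsilon\ \text{ on }S\cap B_{1/8}.
\end{equation}
The constants and the required size of $n$ do not depend on $z_0$.
\end{lemma}

\begin{proof}
If $\varrho<2\varepsilon$ throughout $B_{1/4}$, the constant $F=4\varepsilon^2$ works. Otherwise, since $\varrho(0)=0$, there is $z_1\in B_{1/4}$ with $\varrho(z_1)=2\varepsilon$.

\step{Step 1: Separation of mixtures.} Let $\ell_z$ be the likelihood ratio of $\mathcal N_q(z,I)$ to $\mathcal N_q(0,I)$, and put $\ell_\pi=\int\ell_z\,d\pi(z)$. Expectations and $L^j$ norms of these ratios refer to $\mathcal N_q(0,I)$. Let $\pi_0$ and $\pi_1$ be finitely supported probability measures on $B_1$ such that
\begin{equation}\label{eq:priors}
\pi_0(S)=1,\qquad\int\varrho^2\,d\pi_1\ge\varepsilon^2 .
\end{equation}
Draw the vectors $\sqrt n(u_a-z_0)$ independently from $\pi_0$, or independently from $\pi_1$. In the first case $\Delta_\Z=0$. In the second, $n\Delta_\Z$ is a sum of independent variables in $[0,1]$, with mean at least $2d^{1/2+2\beta}$ and variance at most its mean. So $n\Delta_\Z\ge d^{1/2+2\beta}$ with probability at least $3/4$.

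By \eqref{eq:contra}, the two marginal distributions of the data are at total variation distance at least $1/2$. Both are $d$-fold products. Total variation is bounded by the Hellinger distance, whose square is subadditive over products. Therefore
\[
\frac1{4d}\le\E\bigl(\ell_{\pi_1}^{1/2}-\ell_{\pi_0}^{1/2}\bigr)^2\le\E\frac{(\ell_{\pi_1}-\ell_{\pi_0})^2}{\ell_{\pi_0}}\le\|\ell_{\pi_1}-\ell_{\pi_0}\|_{L^4}^2\,\|1/\ell_{\pi_0}\|_{L^2}.
\]
By Jensen's inequality the last factor is at most $\sup_{|z|\le1}\|1/\ell_z\|_{L^2}<\infty$. Hence $\|\ell_{\pi_1}-\ell_{\pi_0}\|_{L^4}\ge2cd^{-1/2}=\lambda\varepsilon^2$, provided that $c$ is small.

\step{Step 2: Duality.} The differences $\ell_{\pi_1}-\ell_{\pi_0}$ allowed by \eqref{eq:priors} form a nonempty convex set. By the Hahn--Banach theorem, there is $T$ with $\|T\|_{L^{4/3}}=1$ such that $\E\{T(\ell_{\pi_1}-\ell_{\pi_0})\}\ge\lambda\varepsilon^2$ for all of them. Define
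\[
F_0(z)=\E(T\ell_z)-\sup_{z'\in S\cap B_1}\E(T\ell_{z'}).
\]
By H\"older's inequality, $F_0$ is smooth and its derivatives of each order are bounded on $B_1$ by constants that depend only on the order and on $q$. Moreover, $F_0\le0$ on $S\cap B_1$.

Let $z,z'\in B_1$ with $\varrho(z)\ge\varepsilon$. The measure with mass $t=\varepsilon^2/\varrho(z)^2$ at $z$ and mass $1-t$ at $z'$ is an admissible $\pi_1$, so
\begin{equation}\label{eq:twopoint}
tF_0(z)+(1-t)F_0(z')\ge\lambda\varepsilon^2 .
\end{equation}
Taking $z'=0$ gives $F_0(z)\ge\lambda\varrho(z)^2$.

\step{Step 3: A lower bound near $S$.} Let $b=-\min_{B_1}F_0\ge0$. In \eqref{eq:twopoint} take $z=z_1$ and let $z'$ be a minimizer. This gives $3b\le F_0(z_1)$. If $z_2$ is a point of $S$ nearest to $z_1$, Taylor's formula gives
\[
F_0(z_1)\le2F_0(z_2)-F_0(2z_2-z_1)+M\varepsilon^2\le b+M\varepsilon^2 .
\]
Hence $b\le M\varepsilon^2$. The function $F=F_0+b+\varepsilon^2$ is at least $\max(F_0,\varepsilon^2)$ on $B_1$, so it satisfies the first two inequalities in \eqref{eq:certificate}. For $z\in S\cap B_{1/8}$ and a unit vector $e$, we have $0\le F(z-\varepsilon e)\le M\varepsilon^2-\varepsilon\langle\nabla F(z),e\rangle$. This proves the third.
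\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(ii)]
Assume \eqref{eq:contra}. We show in four steps that $\Z$ is $C^s$ near $z_*$.

\step{Step 1: The set is nearly flat at every small scale.} Apply Lemma~\ref{lem:dual} at $z_0$, and put $r=\sqrt\varepsilon$ and $A=\nabla^2F(0)$. Since $\beta<1/20$, we have $r/\lambda\asymp d^{5\beta/2-1/8}\to0$. Taylor expansions of $F$ and $\nabla F$ at $0\in S$, together with \eqref{eq:certificate}, give a constant $M_*$ such that
\begin{equation}\label{eq:taylor}
\bigl|F(z)-\tfrac12z^\top Az\bigr|\le M_*r^3\ \text{ on }B_{2r},\qquad|Az|\le M_*r^2\ \text{ on }S\cap B_{2r}.
\end{equation}
Let $e$ be a unit eigenvector of $A$ whose eigenvalue satisfies $|\mu|>2M_*r$. Every $z\in S\cap B_{2r}$ has $|\langle z,e\rangle|\le r/2$, so $\varrho(re)\ge r/2$. Then
\[
\lambda r^2/4\le F(re)\le\mu r^2/2+M_*r^3,
\]
and $\mu\ge\lambda/4$ for large $n$. Thus every eigenvalue either has absolute value at most $2M_*r$ or is at least $\lambda/4$.

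Let $\Pi$ be the span of the eigenvectors of the first kind. By \eqref{eq:certificate} and \eqref{eq:taylor},
\[
\dist(z,\Pi)\le4M_*r^2/\lambda\ \text{ on }S\cap B_r,\qquad\lambda\varrho(z)^2\le2M_*r^3\ \text{ on }\Pi\cap B_r .
\]
Both distances are at most $Mr(r/\lambda)^{1/2}$.

In the original coordinates the radius is $r/\sqrt n$. This radius and the relative error $(r/\lambda)^{1/2}$ are both comparable to negative powers of $n$. Given a small $t$, we use the largest $n$ with $r/\sqrt n\ge t$. We obtain $\zeta>0$ and $t_0>0$ such that, for each $z\in\Z\cap B(z_*,r_0)$ and $0<t\le t_0$, some linear subspace $\Pi(z,t)$ satisfies
\begin{align}
\dist\{z'-z,\Pi(z,t)\}&\le Mt^{1+\zeta}\quad\text{for }z'\in\Z\cap B(z,t),\label{eq:flat1}\\
\dist(z+\xi,\Z)&\le Mt^{1+\zeta}\quad\text{for }\xi\in\Pi(z,t)\cap B_t.\label{eq:flat2}
\end{align}

\step{Step 2: The set is a Lipschitz graph.} Identify subspaces with their orthogonal projections. Let $z,z'\in\Z\cap B(z_*,r_0)$, with $|z-z'|\le t/4$, $t/2\le t'\le t$ and $t$ small. If $\xi\in\Pi(z,t)$ has length $t/8$, then \eqref{eq:flat2} gives $z''\in\Z$ within $Mt^{1+\zeta}$ of $z+\xi$. Both $z$ and $z''$ lie in $B(z',t')$. By \eqref{eq:flat1}, $\xi$ is within $Mt^{1+\zeta}$ of $\Pi(z',t')$. The same argument applies with the two subspaces exchanged, and so
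\[
\|\Pi(z,t)-\Pi(z',t')\|\le Mt^\zeta .
\]
Fix a small $R>0$, and put $\Pi_*=\Pi(z_*,4R)$ and $\Z_R=\Z\cap B(z_*,R)$. Summing over dyadic scales shows that $\|\Pi(z,t)-\Pi_*\|\le MR^\zeta$ for $z\in\Z_R$ and $t\le4R$. If $R$ is small enough, then for these $z$ and $t$, inequalities \eqref{eq:flat1} and \eqref{eq:flat2} hold with $\Pi_*$ in place of $\Pi(z,t)$ and with right-hand side $t/5$.

Use coordinates $(x,y)\in\Pi_*\times\Pi_*^\perp$ centered at $z_*$. For $z,z'\in\Z_R$, the first inequality with $t=|z-z'|$ gives $|y-y'|\le|x-x'|/4$. Hence $\Z_R$ is the graph of a $1/4$-Lipschitz function $W$ on a compact set $\mathcal D\subset\Pi_*$, with $W(0)=0$.

We claim that $\mathcal D$ contains every $x\in\Pi_*$ with $|x|\le R/4$. Otherwise, let $x'\in\mathcal D$ be nearest to $x$, at distance $t\in(0,R/4]$. The second inequality gives a point of $\Z$ within $t/5$ of $(x,W(x'))$. Its norm is at most $R/4+R/8+R/20<R$, so it lies in $\Z_R$. Its first coordinate is within $t/5$ of $x$, which contradicts the choice of $x'$.

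If $\Pi_*$ or $\Pi_*^\perp$ is trivial, then $\Z$ is $C^s$ near $z_*$ and we are done. Assume that neither is trivial.

\step{Step 3: Differences of high order.} Let $|x_0|\le R/8$, and apply Lemma~\ref{lem:dual} at $z_0=(x_0,W(x_0))$. For large $n$, the set $S$ coincides in $B_1$ with the graph of the $1/4$-Lipschitz function
\[
w(x)=\sqrt n\,\{W(x_0+x/\sqrt n)-W(x_0)\}.
\]
Therefore
\begin{equation}\label{eq:growth}
F(x,y)\ge\lambda|y-w(x)|^2/4\quad\text{on }B_{1/4}.
\end{equation}
Evaluate this at $(0,re)$ for unit vectors $e\in\Pi_*^\perp$. By \eqref{eq:taylor}, $\nabla_y^2F(0)\ge(\lambda/4)I$. Since the third derivatives are bounded, $\nabla_y^2F\ge(\lambda/8)I$ on $\{|x|<c_1\lambda,\ |y|<c_1\lambda\}$, for some constant $c_1>0$.

Fix $x$ with $|x|<c_1\lambda$. Then $|w(x)|\le c_1\lambda/4$ and $F(x,w(x))\le M\varepsilon^2$. By \eqref{eq:growth}, the function $F(x,\cdot)$ has a local minimum at a point $g(x)$ with
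\[
|g(x)-w(x)|\le M\varepsilon/\sqrt\lambda=o(\lambda).
\]
By strict convexity, this is its only critical point with $|y|<c_1\lambda$. The implicit function theorem shows that $g$ is smooth and $\nabla g=-(\nabla_y^2F)^{-1}\nabla_x\nabla_yF$. By induction, $\nabla^lg$ is a sum of products of bounded derivatives of $F$ and at most $2l-1$ factors $(\nabla_y^2F)^{-1}$. Hence $|\nabla^lg|\le M\lambda^{-2l}$.

Write $\delta_\xi^l$ for the $l$th forward difference with step $\xi$. For $|\xi|\le\lambda^2d^{-1/(4l)}$ and large $n$,
\[
|\delta_\xi^lw(0)|\le M\varepsilon/\sqrt\lambda+M\lambda^{-2l}|\xi|^l\le Md^{2\beta-1/4}.
\]
In the original coordinates this reads
\[
|\delta_\xi^lW(x_0)|\le Mn^{-1/2}d^{2\beta-1/4}\quad\text{whenever}\quad|\xi|\le cn^{-1/2}d^{-4\beta-1/(4l)}.
\]
Given a small $\xi\ne0$, take the largest $n$ for which the condition holds. By \eqref{eq:sprime}, we obtain $|\delta_\xi^lW(x_0)|\le M|\xi|^{s'}$, uniformly in $|x_0|\le R/8$.

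\step{Step 4: H\"older regularity.} The conclusion follows from a standard smoothing argument. Let $\omega$ be a smooth probability density supported in the unit ball of $\Pi_*$, and put
\[
\mathcal A_tW(x)=\sum_{i=1}^l(-1)^{i+1}\binom li\int W(x+it\xi)\,\omega(\xi)\,d\xi .
\]
By Step 3, $W-\mathcal A_tW=O(t^{s'})$ near $0$. The operator $\mathcal A_t$ is a convolution with a kernel supported in $B_{lt}$, whose derivatives of order $j$ have $L^1$ norm $O(t^{-j})$. Hence, on a fixed ball around $0$, the function
\[
\mathcal A_t^2W-\mathcal A_{2t}^2W=(\mathcal A_t+\mathcal A_{2t})(\mathcal A_tW-\mathcal A_{2t}W)
\]
has derivatives of order $j$ bounded by $M_jt^{s'-j}$. Its $C^s$ norm there is $O(t^{s'-s})$. These norms are summable over dyadic $t$, and $\mathcal A_t^2W\to W$ uniformly. So $W$ is $C^s$ near $0$, which contradicts the choice of $z_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
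The set $\Z_\varphi$ is the zero set of $(v_1,\ldots,v_k)\mapsto\{\varphi(v_i)-\varphi(v_1)\}_{i\ge2}$. This map is continuously differentiable and its differential has full rank. By the implicit function theorem and compactness, its norm is comparable to $\dist(\cdot,\Z_\varphi)$ on $K$. Hence $c\Delta_{\Z_\varphi}\le\Delta_f\le M\Delta_{\Z_\varphi}$, and Theorem~\ref{thm:critical} applies.
\end{proof}

\subsection{A least favorable parameter}

The next lemma provides the function $\varphi_s$. It oscillates at a different frequency on each of a sequence of intervals, so that one function serves for all $n$ and $d$.

\begin{lemma}\label{lem:priors}
Let $s>1$, $p\ge2$ and $K=[-1,1]^q$. There is $W:\R\to\R$ with $\|W\|_{C^s}<\infty$ that has the following property. Let $f_a=\varphi_s$, where $\varphi_s(x,y,\ldots)=y+W(x)$ near $[-1,1]^p$, extended by a smooth cutoff. For large $n$ and $2\le d\le e^{\sqrt n}$, there are two priors on the normal model such that:
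\begin{enumerate}
\item[(a)] under the first, $\Delta_f=0$;
\item[(b)] under the second, $\Delta_f\ge cd(n\log d)^{-s}$ with probability at least $1-16/d$;
\item[(c)] the marginal distributions of the data are at total variation distance at most $4/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\ge1$, put $\tau_l=1/(2l^2)$, $\nu_l=2^l$ and $J_l=\nu_l/\tau_l$. Choose disjoint intervals $[x_l-\tau_l,x_l+\tau_l]\subset[-1,1]$. Let $\chi$ be smooth, supported in $[-3/4,3/4]$ and equal to one on $[-1/2,1/2]$. Define $W_l$ to be zero outside the $l$th interval, and on it let
\[
W_l(x_l+\tau_l\cos\phi)=J_l^{-s}\chi(\cos\phi)\{1-\cos(\nu_l\phi)\}.
\]
For $j\le\lceil s\rceil$ we have $|W_l^{(j)}|\le MJ_l^{j-s}$. So the $C^s$ norms of the $W_l$ are bounded, and the series $W=\sum_lW_l$ can be differentiated termwise $j<s$ times. A difference between values at two points involves at most two terms. Hence $\|W\|_{C^s}<\infty$.

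Let $l$ be the least integer with $J_l^2\ge8n\log d$, and drop the subscript on $\tau$, $\nu$ and $J$. Then $J\asymp(n\log d)^{1/2}$. Set $\eta_{ia}=(x_l+\tau,0,\ldots,0)$ for $i\ge2$, so that $\theta_{ia}=0$. Set $\eta_{1a}=(x_l+\tau\cos\phi_a,0,\ldots,0)$, with independent angles $\phi_a$. Under the first prior they are uniform on the even multiples of $\pi/\nu$ in $[0,2\pi)$, and under the second on the odd multiples.

Property (a) is clear. Under the second prior, $\theta_{1a}=2J^{-s}$ whenever $|\cos\phi_a|\le1/2$, an event of probability at least $1/4$ for large $n$. By Chebyshev's inequality, it occurs for at least $d/8$ indices with probability at least $1-16/d$. This gives (b).

For (c), let $g_\phi$ be the density of $\mathcal N(x_l+\tau\cos\phi,1/n)$. It is entire and periodic in $\phi$, and for real $\phi$ and $|t|\le1$,
\[
\|g_{\phi+\mathrm it}\|_{L^1(\R)}=\exp\bigl(\tfrac12n\tau^2\sin^2\phi\,\sinh^2t\bigr)\le\exp(n\tau^2t^2).
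\]
Shifting the contour shows that its Fourier coefficients in $\phi$ satisfy $\|\widehat g_j\|_{L^1(\R)}\le\exp(n\tau^2t^2-|j|t)$ for $0\le t\le1$. The two mixtures are $\sum_j\widehat g_{j\nu}$ and $\sum_j(-1)^j\widehat g_{j\nu}$. Take $t=\nu/(2n\tau^2)=Jl^2/n$, which is $O(n^{-1/4}\log^2n)$. The total variation distance between the mixtures is then at most
\[
\sum_{j\text{ odd}}\|\widehat g_{j\nu}\|_{L^1(\R)}\le\frac{2e^{-J^2/(4n)}}{1-e^{-J^2/n}}\le\frac4{d^2}.
\]
Summing over the $d$ components gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Compare the null distribution in which all means are zero with the mixture in which the second coordinate of each $\eta_{1a}$ is $\pm n^{-1/2}d^{-1/4}$, with independent uniform signs. Under the mixture, $\Delta_f\ge\sqrt d/(2n)$. The chi-squared divergence is $\cosh(d^{-1/2})^d-1\le e^{1/2}-1$, so the total variation distance is less than $1/2$. Hence $\rho^2_{n,d}\ge\sqrt d/(2n)$, which suffices when $d\le n^{2s-2}$.

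If $d>n^{2s-2}$, then $1-20/d>1/4$ for large $n$. Lemma~\ref{lem:priors} now also gives $\rho^2_{n,d}\ge cd(n\log d)^{-s}$.
\end{proof}

\subsection{Level and power}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
The matrices $D_i$ and $\widehat D_i$ are block diagonal with bounded blocks, and $\|V_i\|\le m^2\Lambda$. Thus $\|\Sigma_i\|\le M$ and $\sigma_n^2\asymp d$. For part (i) we may pass to a subsequence along which $n\Delta_f/\sigma_n\to\mu\in[0,\infty]$.

We shall use the following bound. Let $\xi,\xi'\in\R^d$ be independent, and suppose that their projections on unit vectors have uniformly bounded fourth moments. Conditioning on $\xi'$ gives
\begin{equation}\label{eq:fourth}
\E\langle\xi,\xi'\rangle^4\le M\E|\xi'|^4\le Md^2 .
\end{equation}

\step{Step 1: The variance estimator.} Given the first halves of the samples, the expression inside the absolute value in $\widehat\sigma_n^2$ is a $U$-statistic of order two. Its mean is $2|C\Sigma^\circ C|^2$, where $\Sigma^\circ=\diag\{(n/n_i)\widehat D_iV_i\widehat D_i^\top\}$. Its kernel is a linear combination of $k^2$ products of two inner products, with bounded coefficients. By \eqref{eq:moments}, inequality \eqref{eq:fourth} applies to each inner product. The conditional variance is therefore $O(d^2/n)$.

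The gradients of the $f_a$ are uniformly $(s_0-1)$-H\"older, and each block of $\eta_i$ is estimated with mean squared error $O(1/n)$. Hence
\[
\E|\Sigma^\circ-\Sigma_n|^2\le M\sum_i\E|\widehat D_i-D_i|^2\le Mdn^{1-s_0}=o(d).
\]
Since $\sigma_n^2=2|C\Sigma_nC|^2$, it follows that $\widehat\sigma_n/\sigma_n\to1$ in probability.

\step{Step 2: Reduction to a quadratic form.} If $c_0$ is small, then $v'=o(1/n)$ and $v=O(1/n)$ in Lemma~\ref{lem:variance}. The condition on $d$ says that $dJ^{-2s}=o(\sqrt d/n)$. By \eqref{eq:bias}, $n\Delta_J/\sigma_n\to\mu$. Averaging over permutations does not increase second moments, so $\V(\widetilde Q_n)\le M(n\Delta_J+d)$. This proves \eqref{eq:power} if $\mu=\infty$.

Suppose that $\mu<\infty$. Lemma~\ref{lem:variance} gives $n^2\E(\widehat\Delta_J-\Delta_J-T_J)^2=o(d)$. By Lemma~\ref{lem:approx}, replacing $\nabla P_a$ by $\nabla G_a$ in $nT_J$ causes an error with second moment $O(dJ^{2-2s})=o(d)$. After averaging over permutations, we obtain
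\[
\widetilde Q_n=n\Delta_J+n\sum_{i,i'}c_{ii'}U_{ii'}+o_{\Pr}(\sqrt d).
\]
Here $U_{ii'}$ is the average of $\langle D_i\{h(I)-\eta_i\},D_{i'}\{h(I')-\eta_{i'}\}\rangle$ over disjoint $m$-subsets $I$ of sample $i$ and $I'$ of sample $i'$.

Expand both factors by the Hoeffding decomposition. Every component of $h$ has a covariance matrix of operator norm at most $\Lambda$. Each resulting inner product is therefore completely degenerate, with second moment $O(d)$. The terms that involve three or more observations contribute $O(d/n^3)$ to the variance of $U_{ii'}$. Put
\[
\psi_{ij}=mD_i\bigl[\E\{h(I)\mid X_{ij}\}-\eta_i\bigr],\qquad X_{ij}\in I,
\]
so that $\V(\psi_{ij})=\Sigma_i$, and number these vectors $\psi_1,\ldots,\psi_n$. Then
\[
\widetilde Q_n-n\Delta_J=\sum_{t<t'}Z_{tt'}+o_{\Pr}(\sqrt d),\qquad Z_{tt'}=\frac{2nc_{ii'}\langle\psi_t,\psi_{t'}\rangle}{n_i\{n_{i'}-\mathbb I(i=i')\}},
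\]
where $i$ and $i'$ are the samples of $t$ and $t'$. The variance of the sum is
\[
2\sum_{i,i'}\frac{n^2c_{ii'}^2\tr(\Sigma_i\Sigma_{i'})}{n_i\{n_{i'}-\mathbb I(i=i')\}}=\sigma_n^2\{1+o(1)\}.
\]

\step{Step 3: Asymptotic normality.} Each $Z_{tt'}$ has conditional mean zero given either of its two observations. By Proposition~3.2 of \citet{deJong1987}, the standardized sum is asymptotically standard normal if the three sums over distinct indices
\[
\sum\E(Z_{t_1t_2}^4),\qquad\sum\E(Z_{t_1t_2}^2Z_{t_1t_3}^2),\qquad\sum\E(Z_{t_1t_2}Z_{t_2t_3}Z_{t_3t_4}Z_{t_4t_1})
\]
are $o(\sigma_n^4)$. By \eqref{eq:moments}, Jensen's inequality and \eqref{eq:fourth}, the first two are $O(d^2/n^2)$ and $O(d^2/n)$. Each term of the third is $O(n^{-4})$ times the trace of a product of four matrices $\Sigma_i$, so that sum is $O(d)$. Since $d\to\infty$, all three are $o(d^2)$. Thus $\widetilde Q_n/\widehat\sigma_n$ converges in distribution to $\mathcal N(\mu,1)$, which proves (i).

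\step{Step 4: Optimality of the range.} In the normal model with $f_a=\varphi_s$, each $\Sigma_i$ is diagonal with entries in $[1,M]$. So \eqref{eq:moments} holds and $\sigma_n^2\asymp d$. If \eqref{eq:power} held along every sequence, it would hold uniformly over this model. Under the first prior of Lemma~\ref{lem:priors}, the rejection probability would then tend to $\alpha$. Under the second, with probability tending to one,
\[
n\Delta_f/\sigma_n\ge c\,n^{1-s}\sqrt d/\log^sd\ge c'>0 .
\]
The last inequality uses the assumption on $d$ and the fact that $\sqrt d/\log^sd$ is eventually increasing. The rejection probability would have lower limit at least $\Phi(c'-z_{1-\alpha})>\alpha$. This contradicts Lemma~\ref{lem:priors}(c), and (ii) follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bagby et~al.(2002)]{Bagby2002}
Bagby, T., Bos, L., Levenberg, N., 2002. Multivariate simultaneous approximation. Constr. Approx. 18, 569--577.

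\bibitem[Bai and Saranadasa(1996)]{Bai1996}
Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statist. Sinica 6, 311--329.

\bibitem[Baraud(2002)]{Baraud2002}
Baraud, Y., 2002. Non-asymptotic minimax rates of testing in signal detection. Bernoulli 8, 577--606.

\bibitem[Blanchard et~al.(2018)]{Blanchard2018}
Blanchard, G., Carpentier, A., Gutzeit, M., 2018. Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. Electron. J. Stat. 12, 3713--3735.

\bibitem[Cai and Low(2011)]{Cai2011}
Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 1012--1041.

\bibitem[Chakraborty and Das(2026)]{Chakraborty2026}
Chakraborty, N., Das, S., 2026. Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics. arXiv:2608.25463.

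\bibitem[Chang and Kuchibhotla(2026)]{Chang2026}
Chang, W., Kuchibhotla, A.K., 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\bibitem[Chen and Qin(2010)]{Chen2010}
Chen, S.X., Qin, Y.-L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. 38, 808--835.

\bibitem[Collier and Comminges(2019)]{Collier2019}
Collier, O., Comminges, L., 2019. Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070.

\bibitem[David et~al.(2001)]{David2001}
David, G., Kenig, C., Toro, T., 2001. Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant. Comm. Pure Appl. Math. 54, 385--449.

\bibitem[de~Jong(1987)]{deJong1987}
de~Jong, P., 1987. A central limit theorem for generalized quadratic forms. Probab. Theory Related Fields 75, 261--277.

\bibitem[DeVore and Lorentz(1993)]{DeVore1993}
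DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer, Berlin.

\bibitem[He et~al.(2021)]{He2021}
He, Y., Xu, G., Wu, C., Pan, W., 2021. Asymptotically independent $U$-statistics in high-dimensional testing. Ann. Statist. 49, 154--181.

\bibitem[Ingster and Suslina(2003)]{Ingster2003}
Ingster, Y.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

\bibitem[Jiao et~al.(2015)]{Jiao2015}
Jiao, J., Venkat, K., Han, Y., Weissman, T., 2015. Minimax estimation of functionals of discrete distributions. IEEE Trans. Inform. Theory 61, 2835--2885.

\bibitem[Koltchinskii and Li(2023)]{Koltchinskii2023}
Koltchinskii, V., Li, M., 2023. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

\bibitem[Le~Cam(1973)]{LeCam1973}
Le~Cam, L., 1973. Convergence of estimates under dimensionality restrictions. Ann. Statist. 1, 38--53.

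\bibitem[Lepski et~al.(1999)]{Lepski1999}
Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221--253.

\bibitem[Polyanskiy and Wu(2019)]{Polyanskiy2019}
Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Rebjock and Boumal(2023)]{Rebjock2023}
Rebjock, Q., Boumal, N., 2023. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

\bibitem[Romero-Madro\~nal et~al.(2026)]{Romero2026}
Romero-Madro\~nal, M., Sillero-Denamiel, M.R., Jim\'enez-Gamero, M.D., 2026. Testing the equality of parameters in fixed and increasing dimension. J. Multivariate Anal., doi:10.1016/j.jmva.2026.105730.

\bibitem[Wu and Yang(2016)]{Wu2016}
Wu, Y., Yang, P., 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inform. Theory 62, 3702--3720.

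\bibitem[Zhang et~al.(2023)]{Zhang2023}
Zhang, Y., Wang, R., Shao, X., 2023. Adaptive testing for high-dimensional data. arXiv:2303.08197.

\bibitem[Zhou et~al.(2021)]{Zhou2021}
Zhou, F., Li, P., Zhang, C.-H., 2021. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

\end{thebibliography}

\end{document}
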